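\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\Large A Short Proof of the Limit Theorem for Shrinkage Yule--Walker\\ Estimation in Spatial Arbitrage Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the joint asymptotic normality of the shrinkage Yule--Walker estimator of Gao, Tu and Tsay (2025), with observed or latent factors. Their statement needs a correction. It normalizes the estimation error by a population Gram matrix, and a Gaussian example shows that it is false in this form. With the sample Gram matrix it holds, with the same rate and the same limit. For latent factors, one bias term must also vanish, and we show that this condition is necessary and sufficient. The proof rests on a recursion for characteristic functions and a projection of the eigenvector equation. It needs no blocking, exponential tails or cross-sectional central limit theorem, and it removes the restriction $N=o(T)$.
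\end{abstract}

\section{Introduction}

Factor models explain the comovement of many asset returns by a few sources of risk, as in the arbitrage pricing theory of Ross (1976). Spatial models add direct interactions between assets; see Kou, Peng and Zhong (2018). When each unit has its own spatial coefficient, likelihood methods become costly, and Dou, Parrella and Yao (2016) proposed fitting the Yule--Walker equations one unit at a time. Gao, Tu and Tsay (2025), henceforth GTT, brought this approach to arbitrage pricing. They use current and lagged factors as instruments, add a ridge penalty, and extract latent factors by the eigenanalysis of Lam, Yao and Bathia (2011).

Our subject is their main result, the joint asymptotic normality of the estimator. This is their Theorem 3 for observed factors and their Theorem 6 for latent factors. The only proof we know is theirs. For observed factors, it divides the sample into large and small blocks and finishes by the argument of Theorem 2.21 in Fan and Yao (2003). For latent factors, it also uses two rotation matrices, three auxiliary lemmas, and a bound on the factor errors that is uniform in time.

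The result cannot be proved exactly as printed. GTT derive an identity for $\wh V(\wh\beta-\beta)$, where $\wh V$ is a sample Gram matrix, and in the last step replace $\wh V$ by its limit $V$. Such a step is valid under the full-rank condition of Dou, Parrella and Yao (2016). Here $V$ is always singular, and Section~\ref{sec:ex} shows that the conclusion with $V$ is false. We therefore prove the theorem with $\wh V$, which is also the normalization in Theorem 2(ii) of GTT and in the text of their simulation study. For latent factors, we state an eigenvalue condition and a bias condition that their proof uses without listing them.

Our proof is simpler in three ways. First, a first-order recursion for the characteristic function replaces the blocks. Second, projecting the eigenvector equation off the loading space gives the loading rate in one line. One rotation then suffices, and it need not converge. Third, the factor errors enter only through sample second moments, so no uniform bound is needed. Beyond elementary probability and linear algebra, we use only the inequalities of Davydov and Weyl. The argument also dispenses with $N=o(T)$, with sub-exponential tails, and with the cross-sectional central limit theorem assumed by GTT.

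The underlying ideas have earlier sources. The normal-equation identity and the rotation that we keep are in GTT. The recursion is a characteristic-function form of the Lindeberg method for dependent variables; see Rio (1997) and Neumann (2013). The projection is the elementary case of the argument of Davis and Kahan (1970), and Lam, Yao and Bathia (2011) also obtain their loading rate by perturbation. Bai and Ng (2020) showed that a suitable rotation shortens the proofs for principal components, and second-moment bounds of order $1/N+1/T$ go back to Bai (2003) and Bai and Ng (2006). Our counterexample is an instance of the nonnormal limits under partial identification found by Phillips (1989) and Choi and Phillips (1992).

Section~\ref{sec:capm} recalls the pricing relation behind the model, and Section~\ref{sec:model} defines the estimators. Section~\ref{sec:theory} states the limit theorems, Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:end} concludes. The Appendix contains the proofs.

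\medskip
\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\iota=\sqrt{-1}$. The positive constants $c$ and $C$ do not depend on $N$ or $T$. Sample averages are written $\av{a_t}=T^{-1}\sum_{t=1}^Ta_t$, where an entry that involves a date before $1$ is replaced by zero. Limits are taken as $T\to\infty$, with $N$ depending on $T$.

\section{Spatial CAPM}\label{sec:capm}

Consider risky returns $r_1,\dots,r_N$ with means $\mu_1,\dots,\mu_N$ and a risk-free rate $r_f$. In a complete market in the sense of GTT, each $r_j$ is a linear combination of the other risky returns. Let $r_{j,M}$ be the return on the tangency portfolio of those other assets, with mean $\mu_{j,M}$ and positive variance. Theorem 1 of GTT motivates the model. It is not used later, but it too has a short proof.

\begin{theorem}\label{th:capm}
In a complete market without arbitrage,
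\[
\mu_j-r_f=\rho_j(\mu_{j,M}-r_f),\qquad \rho_j=\Cov(r_j,r_{j,M})/\Var(r_{j,M}).
\]
\end{theorem}

\section{General Model and Methodology}\label{sec:model}

\subsection{Setup}

The centered panel $y_t\in\mathbb R^N$ and the centered factors $f_t\in\mathbb R^K$, with $K$ fixed, satisfy
\[
y_t=\diag(\rho_1,\dots,\rho_N)Wy_t+Bf_t+\ve_t .
\]
The known weight matrix $W$ has rows $w_i'$, and $B$ has rows $b_i'$. With $S=I_N-\diag(\rho_1,\dots,\rho_N)W$, the reduced form is
\[
y_t=\Lambda f_t+\xi_t,\qquad \Lambda=S^{-1}B,\qquad \xi_t=S^{-1}\ve_t .
\]
We fix a unit $i$ and omit it from most symbols. Its coefficients, regressors and instruments are
\[
\beta=(\rho_i,b_i')',\qquad x_t=(w_i'y_t,f_t')',\qquad z_t=(f_t',f_{t-1}')',
\]
so that $y_{i,t}=x_t'\beta+\ve_{i,t}$. The matrices $\mathbf X_i$, $\mathbf V_i$ and $\mathbf U_i$ of GTT are
\[
X=E(z_tx_t'),\qquad V=X'X,\qquad U=\sum_{j\in\mathbb Z}\Cov(z_{t+j}\ve_{i,t+j},\,z_t\ve_{i,t}).
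\]

\subsection{Estimation with Observed Factors}

Put $\wh X=\av{z_tx_t'}$, $\wh Y=\av{z_ty_{i,t}}$ and $\wh V=\wh X'\wh X$. The shrinkage Yule--Walker estimator is
\[
\wh\beta(\lambda)=(\wh V+\lambda I)^{-1}\wh X'\wh Y,\qquad \lambda>0.
\]
As in GTT, $\wh\beta=\wh\beta(0)=\wh V^{+}\wh X'\wh Y$ is its limit as $\lambda\to0$, where $\wh V^+$ is the Moore--Penrose inverse.

\subsection{Estimation with Latent Factors}

Let $\Sigma_y(k)=E(y_ty_{t-k}')$ and $\wh\Sigma_y(k)=\av{y_ty_{t-k}'}$. For a fixed integer $k_0\ge1$, set
\[
M=\sum_{k=1}^{k_0}\Sigma_y(k)\Sigma_y(k)',\qquad \wh M=\sum_{k=1}^{k_0}\wh\Sigma_y(k)\wh\Sigma_y(k)'.
\]
The columns of $\wh\Lambda/\sqrt N$ are orthonormal eigenvectors for the $K$ largest eigenvalues of $\wh M$, and $\wh f_t=\wh\Lambda'y_t/N$. Substituting $\wh f_t$ for $f_t$ in the definitions above gives $\wt x_t$, $\wt z_t$, $\wt X$, $\wt Y$, $\wt V$, $\wt\beta(\lambda)$ and $\wt\beta$. The factors are recovered only up to rotation, so we define
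\[
R=\wh\Lambda'\Lambda/N,\qquad J=\diag(1,R),\qquad \beta^*=(J')^{-1}\beta .
\]
In the notation of GTT, $R=\mathbf K_{NT}$ and $\beta^*=\mathbf K^*_{NT}\boldsymbol\beta_i$.

\section{Theoretical Properties}\label{sec:theory}

The first five assumptions are those of GTT.

\begin{assumption}\label{a1}
The process $(y_t,f_t)$ is strictly stationary. Its strong mixing coefficients are at most $\alpha(k)$, where $\sum_{k\ge1}\alpha(k)^{1-2/\gamma}<\infty$ for some $\gamma>2$.
\end{assumption}
\begin{assumption}\label{a2}
$W$ has zero diagonal, $S$ is invertible, and all absolute row and column sums of $W$ and $S^{-1}$ are at most $C$.
\end{assumption}
\begin{assumption}\label{a3}
The white noise $\ve_t$ is uncorrelated with $y_s$ for $s<t$ and with $f_s$ for $s\le t$.
\end{assumption}
\begin{assumption}\label{a4}
The entries of $B$ are bounded. When the factors are latent, $\Lambda'\Lambda=NI_K$.
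\end{assumption}
\begin{assumption}\label{a5}
The coordinates of $f_t$ and $\ve_t$ have absolute moments of order $2\gamma$ at most $C$.
\end{assumption}

All bounds, including $\alpha(k)$, are understood to be uniform in $N$. We take $B$ bounded in both settings, as GTT do when they bound the moments of $y_{i,t}$. The matrices $X$ and $U$ may depend on $N$. Where they appear in a limit law, they are assumed to converge and stand for their limits. Assumption 6 of GTT, that $V+\lambda I$ is nonsingular for $\lambda>0$, always holds.

We begin with observed factors. The next theorem contains Theorem 2 of GTT and the corrected form of their Theorem 3.

\begin{theorem}\label{th:obs}
Under Assumptions \ref{a1}--\ref{a5}, and with no restriction on $N$:
\begin{enumerate}
\item[(i)] For fixed $\lambda>0$, $\ \wh\beta(\lambda)-(\wh V+\lambda I)^{-1}\wh V\beta=O_p(T^{-1/2})$.
\item[(ii)] $\sqrt T\,\wh V(\wh\beta-\beta)\longrightarrow_d N(0,X'UX)$.
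\end{enumerate}
\end{theorem}

Latent factors call for two further assumptions.

\begin{assumption}\label{a6}
The $K$th largest eigenvalue of $M$ is at least $cN^2$.
\end{assumption}
\begin{assumption}\label{a7}
$E|v'\ve_t|^{2\gamma}\le C$ for every unit vector $v$.
\end{assumption}

Assumption~\ref{a6} says that the autocovariances reveal all $K$ factors. GTT use it in the proof of their Theorem 4, where the leading eigenvalues of $\wh M$ are taken to be of order $N^2$. It does not follow from their listed assumptions, since serially independent data give $M=0$. Assumption~\ref{a7} is weaker than their sub-exponential Assumption 7.

The following result contains Theorem 4 of GTT.

\begin{theorem}\label{th:load}
Under Assumptions \ref{a1}--\ref{a6},
\[
N^{-1/2}\|\wh\Lambda-\Lambda R'\|=O_p(T^{-1/2}),\qquad RR'=I_K+O_p(T^{-1}).
\]
In particular, $R$ is invertible with probability tending to one.
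\end{theorem}

Because $\wh f_t$ is computed from $y_t$, it is correlated with $\ve_{i,t}$. The size of this effect is
\[
m=N^{-1}\Lambda'E(\xi_t\ve_{i,t}).
\]
We can now state the corrected form of Theorem 6 of GTT.

\begin{theorem}\label{th:lat}
Under Assumptions \ref{a1}--\ref{a7} and $\sqrt T=o(N)$:
\begin{enumerate}
\item[(i)] For fixed $\lambda>0$, $\ \wt\beta(\lambda)-(\wt V+\lambda I)^{-1}\wt V\beta^*=O_p(T^{-1/2}+\|m\|)$.
\item[(ii)] $\sqrt T\,J'\wt V(\wt\beta-\beta^*)\longrightarrow_d N(0,X'UX)$ if and only if $\sqrt T\,m\to0$.
\item[(iii)] If $\sqrt T\,m\to0$ and $R\to_pH$ for a nonrandom $H$, then
\[
\sqrt T\,\wt V(\wt\beta-\beta^*)\longrightarrow_d N\big(0,(X^H)'U^HX^H\big),
\]
where $X^H=(I_2\otimes H)X\diag(1,H')$ and $U^H=(I_2\otimes H)U(I_2\otimes H')$ are the matrices of GTT.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\sum_j|\Cov(\ve_{j,t},\ve_{i,t})|\le C$, a condition also used by Bai (2003). Then $m=O(1/N)$ by Assumptions \ref{a2} and \ref{a4}, so $\sqrt T\,m\to0$ follows from $\sqrt T=o(N)$. This covers the independent errors in the pricing argument and the simulations of GTT.
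\end{remark}

\begin{remark}\label{rem:extra}
Three complements are verified at the end of the Appendix. The proofs of the theorems do not use them.
(i) If $\rho_i$ is bounded, the normal limits also hold for $\wh\beta(\lambda_T)$ and $\wt\beta(\lambda_T)$ with $\lambda_T=o(T^{-1/2})$.
(ii) If $\Lambda'M\Lambda/N^3$ converges to a matrix with distinct eigenvalues, the limit $H$ exists for a suitable choice of eigenvector signs.
(iii) Theorem 5 of GTT, on the estimated factors, follows from our expression for $\wh f_t-Rf_t$ once their Assumptions 7 and 8 are added.
\end{remark}

\section{A Gaussian Example}\label{sec:ex}

Assumption~\ref{a3} gives $X=E(z_tf_t')\,(\Lambda'w_i,\ I_K)$. The matrix $V$ therefore has order $K+1$ but rank at most $K$. As a result $\wh\beta$ need not be consistent, and $\sqrt T(\wh V-V)(\wh\beta-\beta)$ need not vanish.

To see that this matters, let all $\ve_{j,t}$ and $\eta_t$ be independent standard normal variables, and put
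\begin{equation}\label{ex}
y_{j,t}=f_t+\ve_{j,t},\qquad f_t=(\eta_t+\eta_{t-2})/\sqrt2 .
\end{equation}
Take $i=1$, $k_0=2$ and $N=\lceil T^{3/4}\rceil$, and let $W$ be the cyclic shift with $w_1'y_t=y_{2,t}$. The nonzero eigenvalue of $M$ is $N^2/4$, and $m=1/N$. All our assumptions and all those of GTT hold. Moreover,
\[
\beta=\begin{pmatrix}0\\1\end{pmatrix},\qquad X=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad U=I_2,\qquad V=X'UX=\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
The printed claim, $\sqrt T\,V(\wh\beta-\beta)\to_dN(0,X'UX)$, thus says that $\sqrt T(\wh\rho+\wh b-1)\to_dN(0,1)$.

\begin{proposition}\label{pr:ex}
In model \eqref{ex}, let $(\wh\rho,\wh b)'=\wh\beta(\lambda_T)$ for any nonrandom $\lambda_T\ge0$. Then $\sqrt T(\wh\rho+\wh b-1)$ does not converge in law to $N(0,1)$. For $\lambda_T=0$ it converges in law to $u_1-v_1u_2/v_2$, where the four variables are independent standard normal. The same holds for $\wt\beta(\lambda_T)$, with the sign of $\wh\Lambda$ chosen so that $R\ge0$.
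\end{proposition}

In this example $\beta^*=\beta+O_p(1/T)$ and $H=1$, so the printed forms of both Theorems 3 and 6 of GTT fail.

The condition on $m$ is a separate matter. Redefine $\ve_{1,t}=(N-1)^{-1/2}\sum_{j\ge2}\ve_{j,t}$. The noise remains Gaussian, its covariance matrix has operator norm $2$, and $N^{-1/2}\sum_j\ve_{j,t}\to_dN(0,1)$. The assumptions of GTT still hold, but now $m=(1+\sqrt{N-1})/N$ and $\sqrt T\,m\to\infty$.

\section{Conclusion}\label{sec:end}

The limit theory of the shrinkage Yule--Walker estimator reduces to the normal equations, one lemma on sample averages, and one projection identity. The error should be normalized by the sample Gram matrix. For $\sqrt T=o(N)$, estimating the factors then leaves the limit unchanged up to rotation exactly when $\sqrt T\,m\to0$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
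\item Bai, J. (2003): ``Inferential theory for factor models of large dimensions,'' \emph{Econometrica}, 71, 135--171.
\item Bai, J., and S. Ng (2006): ``Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions,'' \emph{Econometrica}, 74, 1133--1150.
\item Bai, J., and S. Ng (2020): ``Simpler proofs for approximate factor models of large dimensions,'' arXiv:2008.00254.
\item Choi, I., and P. C. B. Phillips (1992): ``Asymptotic and finite sample distribution theory for IV estimators and tests in partially identified structural equations,'' \emph{Journal of Econometrics}, 51, 113--150.
\item Davis, C., and W. M. Kahan (1970): ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.
\item Dou, B., M. L. Parrella, and Q. Yao (2016): ``Generalized Yule--Walker estimation for spatio-temporal models with unknown diagonal coefficients,'' \emph{Journal of Econometrics}, 194, 369--382.
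\item Doukhan, P. (1994): \emph{Mixing: Properties and Examples}. Springer.
\item Fan, J., and Q. Yao (2003): \emph{Nonlinear Time Series}. Springer.
\item Gao, Z., S. Tu, and R. Tsay (2025): ``High-dimensional spatial arbitrage pricing theory with heterogeneous interactions,'' arXiv:2511.01271.
\item Ibragimov, I. A. (1962): ``Some limit theorems for stationary processes,'' \emph{Theory of Probability and Its Applications}, 7, 349--382.
\item Kou, S., X. Peng, and H. Zhong (2018): ``Asset pricing with spatial interaction,'' \emph{Management Science}, 64, 2083--2101.
\item Lam, C., Q. Yao, and N. Bathia (2011): ``Estimation of latent factors for high-dimensional time series,'' \emph{Biometrika}, 98, 901--918.
\item Neumann, M. H. (2013): ``A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics,'' \emph{ESAIM: Probability and Statistics}, 17, 120--134.
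\item Phillips, P. C. B. (1989): ``Partially identified econometric models,'' \emph{Econometric Theory}, 5, 181--240.
\item Rio, E. (1997): ``About the Lindeberg method for strongly mixing sequences,'' \emph{ESAIM: Probability and Statistics}, 1, 35--61.
\item Ross, S. A. (1976): ``The arbitrage theory of capital asset pricing,'' \emph{Journal of Economic Theory}, 13, 341--360.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Proofs of the Theorems}

We use two classical inequalities. Weyl's inequality states that corresponding ordered eigenvalues of symmetric matrices $A_1$ and $A_2$ differ by at most $\|A_1-A_2\|_2$. Davydov's inequality (Doukhan, 1994, Section 1.2.2) states that, if random variables $A_1$ and $A_2$ generate $\sigma$-fields with strong mixing coefficient at most $\alpha$, then
\begin{equation}\label{dav}
|\Cov(A_1,A_2)|\le C\alpha^{1-1/p-1/q}\|A_1\|_{L^p}\|A_2\|_{L^q},\qquad 1/p+1/q<1 .
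\end{equation}
Here $p,q\in(1,\infty]$, the constant is absolute, and $\Cov(A_1,A_2)=EA_1A_2-EA_1EA_2$ for complex variables too.

\medskip
\noindent\textbf{Proof of Theorem \ref{th:capm}.}
Let the vector $r_{-j}$ of the other returns have covariance matrix $\Sigma$ and mean excess return $\pi$. The tangency weights $w$ are a critical point of the Sharpe ratio $w'\pi/(w'\Sigma w)^{1/2}$, so $\pi=(w'\pi/w'\Sigma w)\Sigma w$. By completeness, $r_j=a'r_{-j}$ for some $a$. The payoff $(r_j-r_f)-a'(r_{-j}-r_f\mathbf 1)$ is nonrandom and costs nothing, so it is zero. Hence $\mu_j-r_f=a'\pi=(a'\Sigma w/w'\Sigma w)\,w'\pi$. \hfill$\Box$

\medskip
The next lemma contains all the time-series analysis that we need. For a process that does not depend on $N$, part (ii) is the central limit theorem of Ibragimov (1962).

\begin{lemma}\label{lem}
Under Assumption~\ref{a1}, let $g_t$ be a time-invariant real function of $(y_s,f_s)_{t-\ell\le s\le t}$, with $\ell$ fixed and $E|g_t|^\gamma\le C$. The function may depend on $N$. Put $c_j=\Cov(g_t,g_{t-j})$ and $\sigma^2=\sum_{j\in\mathbb Z}c_j$.
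\begin{enumerate}
\item[(i)] $E(\av{g_t}-Eg_t)^2\le C/T$.
\item[(ii)] If $Eg_t=0$, then $E\exp(\iota\sqrt T\av{g_t})-\exp(-\sigma^2/2)\to0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
The convention on dates before $1$ changes an average by $O(1/T)$ in $L^2$, so we ignore it. The sequence $a_j=\alpha(j-\ell)^{1-2/\gamma}$, $j\ge0$, with $a_j=1$ for $j\le\ell$, is summable. By \eqref{dav}, $|c_j|\le Ca_{|j|}$. This gives (i) and $0\le\sigma^2\le C$.

For (ii), put
\[
h=T^{-1/2},\qquad Z_t=e^{\iota h(g_1+\dots+g_t)},\qquad \varphi_t=EZ_t,\qquad d_t=(e^{\iota hg_t}-1)/h,
\]
with $Z_t=1$ for $t\le0$. For $t\ge1$ we have $Z_t-Z_{t-1}=hd_tZ_{t-1}$. Take expectations and expand $Z_{t-1}-1$ as the sum of its increments:
\begin{equation}\label{rec}
\varphi_t-\varphi_{t-1}=h(Ed_t)\varphi_{t-1}+h^2\sum_{j=1}^{t-1}\Cov(d_t,\,d_{t-j}Z_{t-j-1}).
\end{equation}
Since $|d_t|\le|g_t|$, the $j$th covariance has modulus at most $Ca_j$ by \eqref{dav}. Since $g_t^2$ is uniformly integrable, Taylor's formula gives
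\[
\|d_t-\iota g_t\|_{L^2}\to0,\qquad Ed_t=-hc_0/2+o(h).
\]

Let $n=\lfloor T^{1/4}\rfloor$. For $1\le s\le n$, the variable $|Z_{t-s}-Z_{t-n}|$ is at most $2$ and has mean at most $Chn\to0$. It therefore tends to zero in every $L^p$ with $p<\infty$. For fixed $j$, and uniformly in $t>j$,
\[
\Cov(d_t,\,d_{t-j}Z_{t-j-1})=-E(g_tg_{t-j}Z_{t-n})+o(1)=-c_j\varphi_{t-1}+o(1).
\]
The first equality follows from H\"older's inequality, since $g_tg_{t-j}$ is bounded in $L^{\gamma/2}$. The second follows from \eqref{dav} with $(p,q)=(\gamma/2,\infty)$, which gives an error $O(a_{n-j})$, and from $\varphi_{t-n}=\varphi_{t-1}+o(1)$.

Dominated convergence in $j$ now turns \eqref{rec} into
\[
\varphi_t=\Big(1-\frac{\sigma^2}{2T}\Big)\varphi_{t-1}+\frac1T\Big\{o(1)+O\Big(\sum_{j\ge t}a_j\Big)\Big\},
\]
uniformly in $1\le t\le T$. The moduli of the remainders sum to $o(1)$, and the multiplier lies in $[0,1]$ for large $T$. Hence $\varphi_T=\{1-\sigma^2/(2T)\}^T+o(1)=e^{-\sigma^2/2}+o(1)$. \hfill$\Box$

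\medskip
By Assumptions \ref{a2}, \ref{a4} and \ref{a5} and Minkowski's inequality, the coordinates of $\ve_t$, $\xi_t$, $y_t$, $x_t$ and $z_t$ are uniformly bounded in $L^{2\gamma}$. Lemma~\ref{lem} therefore applies, with one constant, to the product of any two of them at a fixed lag.

\medskip
\noindent\textbf{Proof of Theorem \ref{th:obs}.}
Let $\wh u=\wh Y-\wh X\beta=\av{z_t\ve_{i,t}}$. For every $\lambda\ge0$, the normal equations read
\begin{equation}\label{normal}
(\wh V+\lambda I)\wh\beta(\lambda)-\wh V\beta=\wh X'\wh u .
\end{equation}
Lemma~\ref{lem}(i) gives $\wh X=X+o_p(1)$ and, as $Ez_t\ve_{i,t}=0$, also $\wh u=O_p(T^{-1/2})$. Since $\|(\wh V+\lambda I)^{-1}\|_2\le1/\lambda$, this proves (i). Lemma~\ref{lem}(ii), applied to $g_t=a'z_t\ve_{i,t}$ for each $a\in\mathbb R^{2K}$, gives $\sqrt T\,\wh u\to_dN(0,U)$. Setting $\lambda=0$ in \eqref{normal} proves (ii). \hfill$\Box$

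\medskip
\noindent\textbf{Proof of Theorem \ref{th:load}.}
The matrices $P=\Lambda/\sqrt N$ and $\wh P=\wh\Lambda/\sqrt N$ have orthonormal columns, and $R=\wh P'P$. Put
\[
\Delta=\wh P-PR'=(I-PP')\wh P .
\]
Applying Lemma~\ref{lem}(i) to each entry gives $\|\wh\Sigma_y(k)-\Sigma_y(k)\|=O_p(N/\sqrt T)$. As $\|\Sigma_y(k)\|=O(N)$, we get $\|\wh M-M\|=O_p(N^2/\sqrt T)$. Write $\wh M\wh P=\wh PL$ with $L$ diagonal. Weyl's inequality and Assumption~\ref{a6} give $\|L^{-1}\|=O_p(N^{-2})$.

By Assumption~\ref{a3}, $\Sigma_y(k)=\Lambda E(f_ty_{t-k}')$ for $k\ge1$, so $(I-PP')M=0$. Therefore
\[
\Delta=(I-PP')(\wh M-M)\wh PL^{-1},
\]
and $\|\Delta\|=O_p(T^{-1/2})$. The second claim follows from $I_K=\wh P'\wh P=RR'+\Delta'\Delta$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:lat}.}
Put $\delta=1/N+1/T$, so that $\sqrt T\delta\to0$. The factor error is
\begin{equation}\label{err}
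e_t=\wh f_t-Rf_t=N^{-1/2}(RP'\xi_t+\Delta'\xi_t).
\end{equation}
Assumption~\ref{a2} implies $\|S^{-1}\|_2\le C$. By Assumption~\ref{a7}, $v'\xi_t$ is then bounded in $L^{2\gamma}$ over all unit vectors $v$, including the columns of $P$. Together with $E\|\xi_t\|^2\le CN$ and Theorem~\ref{th:load}, this gives
\begin{equation}\label{square}
\av{\|e_t\|^2}=O_p(\delta).
\end{equation}

Next, let $\zeta_t$ be $\ve_{i,t}$ or a coordinate of $z_t$, let $k\in\{0,1\}$, and put $\theta=E(\xi_{t-k}\zeta_t)$. Then $\|\theta\|=\sup_{\|v\|=1}E(v'\xi_{t-k}\zeta_t)\le C$. Lemma~\ref{lem}(i) gives
\[
\av{P'\xi_{t-k}\zeta_t}=P'\theta+O_p(T^{-1/2}),\qquad \|\av{\xi_{t-k}\zeta_t}\|=O_p(1+\sqrt{N/T}).
\]
Substituting into \eqref{err} and using $(NT)^{-1/2}\le\delta$, we obtain
\begin{equation}\label{cross}
\av{e_{t-k}\zeta_t}=R\Lambda'\theta/N+O_p(\delta).
\end{equation}
By Assumption~\ref{a3}, it follows that $\av{z_te_t'}$ and $\av{e_{t-1}\ve_{i,t}}$ are $O_p(\delta)$, while $\av{e_t\ve_{i,t}}=Rm+O_p(\delta)$.

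The estimated instruments, regressors and residuals are
\[
\wt z_t=(I_2\otimes R)z_t+\binom{e_t}{e_{t-1}},\qquad \wt x_t=Jx_t+\binom{0}{e_t},\qquad y_{i,t}-\wt x_t'\beta^*=\ve_{i,t}-e_t'(R')^{-1}b_i .
\]
Multiplying out, and using \eqref{square}, \eqref{cross} and the Cauchy--Schwarz inequality, gives
\begin{equation}\label{transfer}
\wt X=(I_2\otimes R)XJ'+o_p(1),\qquad
\wt u:=\wt Y-\wt X\beta^*=(I_2\otimes R)\Big\{\wh u+\binom m0\Big\}+O_p(\delta).
\end{equation}
Identity \eqref{normal} holds with tildes in place of hats and $\beta^*$ in place of $\beta$. This proves (i). Since $R'R\to_pI_K$, the case $\lambda=0$ gives
\begin{equation}\label{final}
\sqrt T\,J'\wt V(\wt\beta-\beta^*)=\{X'+o_p(1)\}\Big\{\sqrt T\,\wh u+\binom{\sqrt T\,m}{0}\Big\}+o_p(1).
\end{equation}
If $\sqrt T\,m\to0$, the limit in (ii) follows, and multiplying by $J$ gives (iii).

For the converse, put $\Sigma_f=E(f_tf_t')$. The range of $M$ lies in that of $P$, so for every unit vector $a$ Assumption~\ref{a6} gives
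\[
cN^2\le a'P'MPa=N\sum_{k=1}^{k_0}\|E(y_{t-k}f_t'a)\|^2\le CN^2a'\Sigma_fa .
\]
The last $K$ coordinates of $X'\binom m0$ are $\Sigma_fm$, so this vector has norm at least $c\|m\|$. If $\sqrt T\,m\not\to0$, then along a subsequence it either has a nonzero limit or diverges in norm. In the first case \eqref{final} has a limit with nonzero mean, and in the second it is not tight. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:ex}.}
Put $G=\av{z_tf_t}$, $u=\sqrt T\av{z_t\ve_{1,t}}$ and $v=\sqrt T\av{z_t\ve_{2,t}}$. By the model and Lemma~\ref{lem},
\begin{equation}\label{form}
\wh Y=G+u/\sqrt T,\quad \wh X=(G+v/\sqrt T,\ G),\quad G\to_p(1,0)',\quad (u',v')'\to_dN(0,I_4).
\end{equation}
Write $s=\sqrt T(\wh\rho+\wh b-1)$ and $\kappa_T=T\lambda_T$. The pair $(s,\wh\rho)$ minimizes
\[
\|u-Gs-v\rho\|^2+\kappa_T\{\rho^2+(1-\rho+s/\sqrt T)^2\}.
\]
If $\lambda_T=0$, then $Gs+v\wh\rho=u$ with probability tending to one, which gives the stated limit. In general, the first-order conditions are
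\begin{align*}
G'(Gs+v\wh\rho-u)+\kappa_TT^{-1/2}(1-\wh\rho+s/\sqrt T)&=0,\\
v'(Gs+v\wh\rho-u)+\kappa_T(2\wh\rho-1-s/\sqrt T)&=0 .
\end{align*}
Suppose that $s\to_dN(0,1)$. Solving the second equation for $\wh\rho$ shows that $\wh\rho$ is tight. Pass to a subsequence on which $\kappa_T\to\kappa\in[0,\infty]$ and $(u,v,s,\wh\rho)$ converges in law, and call the limit $(u,v,s,\rho)$.

If $\kappa<\infty$, the limiting equations give $s=u_1-v_1\rho$ and $\rho=(u_2v_2+\kappa)/(v_2^2+2\kappa)$. If $\kappa=\infty$, the second equation gives $\rho=1/2$. The first then forces $\kappa_T/\sqrt T$ to be bounded, and on a further subsequence $s$ equals $u_1-v_1\rho$ plus a constant. In both cases $\rho$ is almost surely nonzero and independent of $(u_1,v_1)$. Hence $Es^2\ge1+E\rho^2>1$, a contradiction.

For latent factors, $R=1+O_p(1/T)$. Applying \eqref{transfer} to the units $j=1,2$ gives
\[
\av{\wt z_ty_{j,t}}=\av{\wt z_t\wh f_t}+\av{z_t\ve_{j,t}}+o_p(T^{-1/2}),\qquad \av{\wt z_t\wh f_t}\to_p(1,0)'.
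\]
Thus $(\wt Y,\wt X)$ also has the form \eqref{form}, which is all that the argument used. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Remark \ref{rem:extra}.}
(i) From \eqref{normal} and $\|(\wh V+\lambda I)^{-1}\wh X'\|_2\le1/(2\sqrt\lambda)$, we get $\lambda\|\wh\beta(\lambda)\|\le\lambda\|\beta\|+\sqrt\lambda\,\|\wh u\|/2$. The term $\lambda_T\wh\beta(\lambda_T)$ in \eqref{normal} is therefore $o_p(T^{-1/2})$. The latent case is the same.

(ii) Let $F=\lim P'MP/N^2$. Multiplying $\wh M\wh P=\wh PL$ by $P'/N^2$ gives $FR'=R'L/N^2+o_p(1)$. By Weyl's inequality, the diagonal of $L/N^2$ converges to the eigenvalues of $F$. These are distinct, and the columns of $R'$ have lengths tending to one. Each column therefore converges, up to sign, to the corresponding unit eigenvector of $F$.

(iii) Sub-exponential tails give $\|v'\xi_t\|_{L^p}\le Cp$ for unit vectors $v$ and $p\ge2$. By Minkowski's inequality, $\|P'\xi_t\|$ and $\|\xi_t\|/\sqrt N$ obey the same bound. Taking $p=\log T$ shows that their maxima over $t\le T$ are $O_p(\log T)$, so \eqref{err} gives
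\[
\max_{t\le T}\|\wh f_t-Rf_t\|=O_p\{(N^{-1/2}+T^{-1/2})\log T\}.
\]
If $N=o(T)$, then \eqref{err} also gives $\sqrt N(\wh f_t-Rf_t)=RP'\xi_t+o_p(1)$. Assumption 8 of GTT states that $P'\xi_t\to_dN(0,\Gamma_t)$, so the limit is $N(0,H\Gamma_tH')$ when $R\to_pH$. \hfill$\Box$

\end{document}
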